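# How Symmetric Can $A_n$ Be? Marked Splitting Processes and a Square-root Threshold

Claude

*Autonomous unpublished manuscript*

SUMMARY

Hill's nested splitting process is a sequentially specified, finitely additive law that obeys the predictive rule $A_n$ at every step. It is exchangeable only in a weak sense. We construct another such law which, on all Borel sets of sequences, is invariant under finite permutations and under any deletion, independent of the data, of $o(\sqrt n)$ of the first $n$ observations. In particular it is stationary. The order $o(\sqrt n)$ cannot be improved. If the $i$th observation is deleted independently with probability between $c/\sqrt i$ and $1-c$, for some $c>0$, then one fixed test distinguishes the thinned sequence from the original with probability 1, for every law of this kind. No such law is invariant under all infinite permutations, or is a mixture of countably additive laws of independent and identically distributed sequences.

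*Keywords*: BAYESIAN NONPARAMETRIC STATISTICS; EXCHANGEABILITY; FINITE ADDITIVITY; MISSING OBSERVATIONS; PREDICTION

## 1. INTRODUCTION

The rule $A_n$ of Hill (1968) says that, after $n$ distinct values have been seen, the next has probability $1/(n+1)$ of lying in each of the open intervals that they determine. One would like a model for an infinite sequence $X_1,X_2,\ldots$ with three properties.

(a) It is *strategic*: its probabilities are obtained by integrating successive predictive distributions.

(b) These distributions obey $A_n$ for every $n$ and every history of distinct values.

(c) The labels of the observations carry no information.

If (c) means exchangeability, Hill (1968) showed that no countably additive model exists. Lane and Sudderth (1978) proved the existence of exchangeable finitely additive distributions satisfying $A_n$. Hill (1993) obtained (a) and (b) from his nested splitting process, together with a weak form of (c), the symmetry of the joint distribution functions. He used this symmetry to treat a random sample from the generated population as though it consisted of the first values generated. He also suggested that de Finetti's interpretation in terms of an unknown distribution might survive, and asked whether an essentially different model gives $A_n$ exactly.

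Later work supplies approximate forms of (c). Gravin *et al.* (2023) constructed finite random sets whose order statistics are nearly indistinguishable, which gives approximate models up to a fixed horizon. Bissiri *et al.* (2026) proved asymptotic exchangeability for the version of $A_n$ on $[0,1]$ that is uniform within each interval. Datta *et al.* (2025) discuss the countably additive obstruction in connection with conformal prediction.

We ask how much of (c) can hold exactly, for the whole sequence, in the presence of (a) and (b). Under countable additivity, exchangeability is equivalent to invariance under passage to subsequences (Ryll-Nardzewski, 1957). This suggests measuring symmetry by the number of observations that can be lost without changing the law, which is also what matters when a population is sampled. A related notion for point processes is the deletion tolerance of Holroyd and Soo (2013).

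Section 2 constructs a law satisfying (a) and (b) that is invariant under finite permutations and under all data-independent deletions of order $o(\sqrt n)$. It uses no adherent mass after the first observation, so it is also a different model in answer to Hill's question. Invariance under finite permutations alone follows fairly directly from the result of Gravin *et al.* (2023). The main work concerns deletions. Section 3 shows that independent deletion of order $\sqrt n$ changes every law satisfying (a) and (b), and that invariance under all infinite permutations is impossible. Section 4 returns to sampling and mixtures.

## 2. MARKED SPLITTING PROCESSES

A *strategy* consists of a distribution $\pi$ for $X_1$ and a distribution $\sigma_h$ for the next value after each finite history $h$. These are finitely additive and defined on all subsets of the line. Purves and Sudderth (1976) showed that a strategy determines a finitely additive law $P$, and conditional laws $P_h$, on the Borel sets of the product of discrete topologies. We use three of their results.

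(i) The probability of such a set is the supremum of the probabilities of its subsets that are closed in this topology.

(ii) $P_h(B)=\int P_{(h,x)}(B)\,\sigma_h(dx)$, and likewise for $P$ and $\pi$.

(iii) If the distributions are countably additive on Borel sets and Borel measurable in the history, the law agrees with the usual one on the ordinary product $\sigma$-field.

From now on, *Borel* refers to the ordinary product $\sigma$-field.

*Definition 1.* An *$A$-law* is the law of a strategy that has property (b).

*Definition 2.* For a set $D$ of indices with infinite complement, $x^D$ is the sequence left when the terms indexed by $D$ are deleted from $x$. For a random set $D$, with a countably additive distribution, put
$$P^D(B)=\int \Pr\{x^D\in B\}\,P(dx).$$
We call $D$ *sparse* if $d(n)=|D\cap[1,n]|=o(\sqrt n)$ almost surely. Non-random sets are included.

We first construct an order and attach numerical values later. Order the items $1,2,\ldots$ by independent uniform variables $U_1,U_2,\ldots$. The first $n$ items determine $n+1$ gaps, and given their order the next item is equally likely to fall in each.

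*Definition 3.* A *marking with parameter $N$* is generated as follows. Choose $T$ uniformly from $\{N+1,\ldots,2N\}$, and put
$$\alpha_i=1\quad(i\le T),\qquad \alpha_i=\frac{N}{10(N+i-T)}\quad(i>T),\qquad \beta_i=\frac{1-\alpha_i}{2}.$$
The initial gap is marked. If item $i$ splits an unmarked gap, both parts are unmarked. If it splits a marked gap, an independent toss marks both parts with probability $\alpha_i$, only the left with probability $\beta_i$, and only the right with probability $\beta_i$. Items with no marked gap between them belong to the same *block*.

Outside the marked gaps nothing new is created. Within them, an item either starts a block or joins one of its two neighbours with equal probabilities. This resembles both Hill's splitting rule and the ordered Chinese restaurant process of Pitman and Winkel (2009).

For $i>T$ we have $N/(10i)\le\alpha_i\le N/(5i)$ and $0.45\le\beta_i\le0.5$. Given $T$, therefore, at all times
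$$E(\text{number of marked gaps})\le (T+1)\prod_{i>T}(1+\alpha_i/i)\le 4N. \tag{1}$$
Blocks never merge or divide, and only finitely many are created.

When items are deleted, we *restrict* a marking by marking those gaps of the retained items that contain a marked gap. We shall compare this with a *fresh* marking, obtained by renumbering the retained items and applying Definition 3 to their order. Total variation distance is written TV, and $C$ denotes a constant whose value may change.

*Lemma 1.* Delete one item $j$. Let $0\le M\le N$, and let $I$ be the gap of the first $M$ retained items in which $j$ lies. The joint law of the retained order, $I$ and the restricted marking is within
$$C(M+1)\frac{\sqrt N}{\max(N,j)}$$
in total variation of the corresponding law with a fresh marking. The constant $C$ is absolute.

*Proof.* Fix $T$ and put $n_0=\max(j,T)$. Let $Q$ be the law under which the retained order is marked directly, each item keeping its original parameter $\alpha_i$. We first compare the restricted marking with $Q$.

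After item $n\ge n_0$, the retained items determine $n$ gaps. For each gap $g$, let $w(g)$ be the probability of the restricted marks, given the retained order and that $j$ lies in $g$, divided by their conditional probability under $Q$. For marked $g$, write $w(g)=u+v+u'$. The three terms are the contributions from the cases in which, of the two parts into which $j$ divides $g$, only the right, both, or only the left is marked. At time $n_0$, every $w(g)$ is 1, and every marked gap has $(u,v,u')=(\beta_j,\alpha_j,\beta_j)$.

A gap that is not split keeps its weights. Both parts of an unmarked gap inherit its weight. When item $n+1$ splits a marked gap, placing $j$ on either side of it gives the following table, with $\alpha=\alpha_{n+1}$ and $\beta=\beta_{n+1}$.

| Parts marked | $Q$-probability | Left part | Right part |
|---|---|---|---|
| right only | $\beta$ | $u$ | $(u/\beta,\ v,\ u')$ |
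| left only | $\beta$ | $(u,\ v,\ u'/\beta)$ | $u'$ |
| both | $\alpha$ | $(u,\ v,\ v\beta/\alpha)$ | $(v\beta/\alpha,\ v,\ u')$ |

In particular, $v=\alpha_j\le 2N/n_0$ in every marked gap. Bound (1) also holds under $Q$, so
$$E_Q\sum_{\rm marked}v^2/\alpha_{n+1}\le CNn/n_0. \tag{2}$$
Put
$$B_n=E_Q\sum_{\rm marked}(u^2+u'^2),\qquad H_n=E_Q\sum_{\rm unmarked}(w-1)^2.$$
Each gap is split with probability $1/n$, and $1/\beta-\beta<1.8$. The table and (2) give
$$B_{n+1}\le\Big(1+\frac{1.8}{n}\Big)B_n+\frac{CN}{n_0},\qquad
H_{n+1}\le\Big(1+\frac1n\Big)H_n+\frac{B_n+8N}{n}.$$
Since $B_{n_0}\le2N$ and $H_{n_0}=0$, it follows that
$$B_n+H_n\le CN(n/n_0)^{1.8}. \tag{3}$$

For a fixed value of $I$, let $L_n=n^{-1}\sum_{g\subset I}\{w(g)-1\}$. This is the $Q$-density at time $n$ of the difference between the two laws on the event that $j$ lies in $I$. It is therefore a martingale, with $L_{n_0}=0$. When $g\subset I$ splits into $g'$ and $g''$, the sum defining $L_n$ changes by $w(g')+w(g'')-w(g)-1$. The conditional mean square of this change is $(w-1)^2$ for an unmarked gap, and at most $C(1+u^2+u'^2+v^2/\alpha)$ for a marked gap. By (1)–(3),
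$$\sup_n E_QL_n^2\le C\sum_{n\ge n_0}n^{-3}N(n/n_0)^{1.8}\le CN/n_0^2.$$
Summing over the $M+1$ values of $I$ bounds the distance from $Q$ as required.

It remains to compare $Q$ with a fresh marking. If $j\le T$, the renumbered parameters are exactly those belonging to $T-1$. If $j>T$, they differ from those belonging to $T$ by at most $N/i^2$ at each $i\ge j$. By (1), the Kullback–Leibler divergence in the second case is at most
$$C\sum_{i\ge j}\frac Ni\,\frac{(N/i^2)^2}{N/i}\le \frac{CN}{j^2},$$
and Pinsker's inequality applies. Finally, replacing $T$ by $T-1\{j\le T\}$ changes its distribution by at most $1/N$, and not at all if $j>2N$. ∎

Let $\nu=(N_1<N_2<\cdots)$. Give the same order one marking for each $N_k$, independently. Write $\omega_k$ for the order with its first $k$ markings, $\omega_k^D$ for its renumbered restriction, and $\delta_k(D)={\rm TV}(\omega_k^D,\omega_k)$. Thus $\delta_0(D)=0$.

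*Lemma 2.* For a non-random sparse $D$ and fixed $N_1,\ldots,N_{k-1}$,
$$\limsup_{N_k\to\infty}\delta_k(D)\le\delta_{k-1}(D).$$

*Proof.* Sparseness gives $\sum_{j\in D}1/j<\infty$ and
$$\sum_{j\in D}\frac{\sqrt N}{\max(N,j)}=\sqrt N\int_N^\infty\frac{d(t)}{t^2}\,dt\longrightarrow0. \tag{4}$$

Consider the first $k-1$ markings. By (1), only finitely many members of $D$ fall in marked gaps. Also, the gap on either side of any given item is split infinitely often, so it eventually becomes unmarked and afterwards receives retained items. Given $\eta>0$, we can therefore choose $J$ and then $M\ge J$ so that the following hold, in all these markings, with probability at least $1-\eta$:

- no member of $D$ beyond $J$ falls in a marked gap;
- the members of $D\cap[1,J]$ lie in different gaps of the first $M$ retained items, and each is in the same block as both ends of its gap.

Let $\mathbf I$ list these gaps. On this event the first $k-1$ restricted markings can be computed from the retained order, $\mathbf I$, and the variables $T$ and tosses of those markings. Indeed, we run the marking rules on $D\cap[1,J]$ and the first $M$ retained items, erase the former, and continue with retained items only.

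We claim that the law of the retained order, $\mathbf I$ and the restricted $k$th marking differs by $o(1)$, as $N_k\to\infty$, from the law with a fresh $k$th marking. Delete the members of $D$ in decreasing order, making the marking fresh after each deletion. For $j>J$, use Lemma 1 with $M=0$, since $\mathbf I$ is a function of the order that remains. Only finitely many of these deletions affect any finite horizon, so the bounds may be summed. For $j\le J$, use Lemma 1 with $M+J$ in place of $M$. At these steps, the entries of $\mathbf I$ for items already deleted can be generated from the retained order and independent uniform variables, because the infinite retained order determines the retained $U_i$. They do not increase the distance. The claim now follows from (4).

The variables $T$ and tosses of the earlier markings are independent of everything in the claim. Hence replacing the last marking of $\omega_k^D$ by a fresh one changes its law by at most $2\eta+o(1)$. The resulting law is within $\delta_{k-1}(D)$ of that of $\omega_k$. ∎

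To attach values we use Lemma 2.4 of Gravin *et al.* (2023), rescaled to the unit interval. For every $b$ and $\eta>0$, it gives finitely supported random variables $0<Z_1<\cdots<Z_b<1$ such that any two increasing subvectors of equal length are within $\eta$ in total variation.

*Theorem 1.* There is an $A$-law $P$ with the following properties.

(a) The distribution of $X_1$ has mass $\frac12$ adherent to each of $\pm\infty$, and every later predictive distribution is countably additive on Borel sets.

(b) $P$ is invariant on Borel sets under every permutation that moves finitely many indices.

(c) $P^D=P$ on Borel sets for every sparse $D$. In particular, $P$ is stationary.

*Proof.* We first construct countably additive laws that obey $A_n$ exactly and are nearly invariant. Fix $\nu$. For the $k$th marking, choose $b$ so that the probability of more than $b$ blocks is at most $2^{-k}/N_1$. Take $Z_1,\ldots,Z_b$ as above with $\eta=2^{-k}/(bN_1)$.

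Label each block when it is created. Suppose that there are $m$ blocks, with label vector $s$, and that a new one appears in position $i$. Draw its label from the conditional law of $Z_i$, given that $(Z_1,\ldots,Z_{m+1})$ with $Z_i$ omitted equals $s$. If $m\ge b$, or the conditioning event is null, use the midpoint of the neighbouring labels, with 0 and 1 at the ends. By induction, conditionally on the entire marked order, the label vector for $m\le b$ blocks is within $m\eta$ of $(Z_1,\ldots,Z_m)$.

Let $\ell_k(i)$ be the label of the block containing item $i$ in the $k$th marking, and put
$$X_i=\sum_k2^{-k}\ell_k(i).$$
Labels increase along the order, and any two items lie in different blocks for all large $k$. Thus the $X_i$ are distinct and have the order of the items. The rank of item $n+1$ is independent of the order, marks and labels up to time $n$. Hence $X$ obeys $A_n$ for every $n$.

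Define $X^*$ similarly, but label a marking that ends with $m\le b$ blocks by an independent copy of $(Z_1,\ldots,Z_m)$. If $m>b$, use equally spaced labels. Then ${\rm TV}(X,X^*)\le2/N_1$.

The law of the marked order, and hence of $X^*$, is invariant under permutations of the first $N_1$ items, since all gaps are marked until then. Such a permutation therefore changes the law of $X$ by at most $4/N_1$. The construction of $X^*$ also commutes with deletion, because every block almost surely contains retained items. Consequently, for sparse $D$,
$${\rm TV}(X^D,X)\le 4/N_1+\lim_kE\,\delta_k(D). \tag{5}$$

Given finitely many sparse random sets and $\epsilon>0$, Lemma 2 and the reverse Fatou lemma let us choose $N_1,N_2,\ldots$ successively so that $N_1>1/\epsilon$ and $E\delta_k(D)\le E\delta_{k-1}(D)+2^{-k}\epsilon$ for each of them. There is therefore an ultrafilter $\mathcal U$ on the set of sequences $\nu$ along which $N_1\to\infty$ and the right side of (5) tends to 0 for every sparse $D$.

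To make the limit strategic, we arrange for the first observation to identify $\nu$. For $x\in(0,1)$ with non-terminating binary digits $x_l$, put
$$\psi_\nu(x)=\sum_{l\ge1}\big(x_l\,3^{1-2l}+1\{l\in\nu\}\,3^{-2l}\big).$$
These maps are strictly increasing, and their ranges are disjoint Borel subsets of $(0,1)$. Let $P_\nu$ be the law of the sequence $\pm N_1+\psi_\nu(X_i)$, with one independent fair sign common to all terms. It retains $A_n$ and the bounds above. Choose Borel versions of its predictive distributions that obey $A_n$ at every history of distinct values. Extend these, and the first marginal $\pi_\nu$, finitely additively to all subsets.

Take $\pi=\lim_{\mathcal U}\pi_\nu$. If the fractional part of $x_1$ lies in the range of $\psi_\nu$, use the predictive distributions of $P_\nu$ thereafter. Otherwise use those of any fixed $P_\nu$. This defines an $A$-law satisfying (a). By (ii) and (iii), for Borel $B$,
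$$P(B)=\lim_{\mathcal U}\int P_x(B)\,\pi_\nu(dx)=\lim_{\mathcal U}P_\nu(B).$$
The same holds for integrals of bounded Borel functions, so $P^D(B)=\lim_{\mathcal U}P_\nu^D(B)$. Properties (b) and (c) follow. ∎

## 3. LIMITS TO INVARIANCE

Call a strategy *pure* if $X_1$ is fixed and, after each history of $n$ distinct values, it selects one point in each open interval and gives it mass $1/(n+1)$. Its law is countably additive. It can be realized by giving the $X_i$ the order of independent uniform variables $U_i$, with $X_n$ a function of the order of $U_1,\ldots,U_n$. The following reduction is a standard type of gambling argument (Dubins and Savage, 1965).

*Lemma 3.* A Borel set that is null for every pure strategy is null for every $A$-law.

*Proof.* Otherwise, by (i), it contains a closed set $B$ with $P(B)=2\epsilon>0$. Put $q(h)=P_h(B)$. At step $n\ge1$, select in each interval a point at which $q$ is within $2^{-n}\epsilon$ of its supremum over that interval. By (ii), the resulting pure strategy has $E\,q(X_1,\ldots,X_n)\ge\epsilon$ for all $n$. Outside the closed set $B$, these values of $q$ are eventually 0. The reverse Fatou lemma gives $B$ probability at least $\epsilon$ under the pure strategy, a contradiction. ∎

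We repeatedly use Lévy's extension of the Borel–Cantelli lemmas. A sum of adapted, uniformly bounded, non-negative variables and the sum of their one-step conditional expectations are almost surely either both finite or asymptotically equal.

Enumerate the rationals as $r_1,r_2,\ldots$, and write the bounded gaps of a finite sample as $(a,d]$. A point $r$ *separates* $y<z$ if $y<r\le z$.

*Definition 4.* The *depth* of a bounded gap is the least $l$ for which it contains $r_l$, and this $r_l$ is its *pivot*. Unbounded gaps have depth 0. A bounded gap is a *ridge* if both its neighbours are deeper, and a *trough* if both are shallower.

When a gap is split, one part keeps its depth and the other is deeper. Thus a ridge persists, with the same pivot, when points are added. The number $K_n$ of ridges of $X_1,\ldots,X_n$ is therefore non-decreasing. For $n\ge2$ there are $K_n+1$ troughs. Put
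$$\Lambda_n=\sum_{i\le n}K_{i-1}/i^2.$$

*Lemma 4.* Under every pure strategy, $\Lambda_n\to\infty$ almost surely.

*Proof.* Let $G_i$ be the event that $X_i$ is an end point of a trough of $X_1,\ldots,X_i$. On $G_i$, let $W_i$ be the combined length, on the scale of the $U$s, of this trough and its two neighbours. Otherwise put $W_i=0$.

Fix $M$, and choose $J$ so that $r_1,\ldots,r_J$ separate every pair among $X_1,\ldots,X_M$. These rationals cut the line into finitely many cells, closed on the left. When a cell receives its second observation $X_i$, we have $i>M$, and the gap between the two observations is a trough. This trough and its neighbours cover the cell. Since the $U$s are dense, $\sum_{i>M}W_i\ge1$. As $M$ is arbitrary, $\sum W_i=\infty$.

Now $E(W_i\mid X_1,\ldots,X_i)=3\cdot1_{G_i}/(i+1)$. Stopping the sum of these conditional expectations at any fixed level shows that $\sum W_i$ is almost surely finite where that sum is finite. Hence $\sum1_{G_i}/i=\infty$.

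For $i\ge3$, if $X_i$ falls neither in nor next to a trough, all the old troughs survive, so $G_i$ forces $K_i>K_{i-1}$. The conditional probability of falling in or next to a trough is at most $3(K_{i-1}+1)/i$. Also, summation by parts gives
$$\sum_{i\le n}(K_i-K_{i-1})/i\le1+2\Lambda_n. \tag{6}$$
Where $\Lambda_n$ is bounded, $\sum1_{G_i}/i$ is therefore almost surely finite. This proves the lemma. ∎

The test rests on the following observation. If a gap conceals a deleted point, a new value to the right of the pivot is at least as likely to have that point on its left as on its right. At a ridge the inequality is strict for one of the two end points that might be deleted.

For a sequence $y$ of distinct values, define $h_m$ as follows. Suppose that $y_m$ falls in a bounded gap of $y_1,\ldots,y_{m-1}$ with pivot $r$. If the left neighbour of the gap is deeper, put $h_m=1\{y_m\ge r\}$. If only the right neighbour is deeper, put $h_m=1\{y_m\ge r\}-1$. In all other cases put $h_m=0$. Within each gap, $h_m$ is non-decreasing in $y_m$. If $h_m\ne0$, the part of the gap containing $r$ is a ridge of $y_1,\ldots,y_m$.

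Let $V_m$ be the limiting proportion, among later terms falling in that gap, of those below $y_m$. Take $V_m=\frac12$ if the limit does not exist. Put
$$S_m=\sum_{l\le m}\frac{h_l(2V_l-1)}{\sqrt l},\qquad Q_m=\sum_{l\le m}\frac{h_l^2}{l}.$$
Let $\mathcal T$ be the Borel set of sequences of distinct values for which, along some subsequence of times, $S_m\to\infty$ and $Q_m=O(S_m)$.

*Theorem 2.* Let each index $i$ belong to $D$ independently with probability $p_i$, where $c/\sqrt i\le p_i\le1-c$ for some $c>0$. Then, for every $A$-law,
$$P(\mathcal T)=0\qquad\text{and}\qquad P^D(\mathcal T)=1.$$

*Proof.* Apply Lemma 3 to $\mathcal T$ and to $\{x:\Pr(x^D\in\mathcal T)<1\}$. It is then enough to consider a pure strategy.

*Decomposition.* Condition on $D$, and compute $S_m$ and $Q_m$ for $X^D$. Let $i$ be the $m$th retained index. Let $\mathcal G_m$ be generated by the order of $U_1,\ldots,U_{i-1}$, the retained values among these, and the gap of those retained values in which $U_i$ falls. These $\sigma$-fields increase. Almost surely, $V_m$ is the relative position of $U_i$ in its gap, so $S_m$ is $\mathcal G_{m+1}$-measurable.

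Suppose that the gap contains $k$ earlier deleted items. Given $\mathcal G_m$, their $U$-values are uniform order statistics in the gap. The number $L$ of them below $U_i$ is thus uniform on $\{0,\ldots,k\}$, and
$$E(2V_m-1\mid\mathcal G_m,L)=\frac{2L-k}{k+2}.$$
The value $X_i$ is an increasing function of $L$, so $h_m$ is a non-decreasing function of $L$. Pairing $L$ with $k-L$ gives
$$\gamma_m=E\{h_m(2V_m-1)\mid\mathcal G_m\}\ge0.$$
If $k=1$ and the two possible values of $h_m$ differ, then $\gamma_m=1/6$. The martingale part of $S_m$ has predictable variation $O(Q_m+1)$, by Lévy's theorem. The strong law for martingales now gives, almost surely,
$$S_m=\sum_{l\le m}\gamma_l/\sqrt l+o(Q_m)+O(1). \tag{7}$$
When nothing is deleted, every $\gamma_l$ is 0. Hence $P(\mathcal T)=0$.

*An upper bound for $Q$.* Let $m(n)$ be the number of retained indices up to $n$. Almost surely $m(n)\ge cn/2$ for large $n$.

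Suppose that $i$ is retained and $h_{m(i)}\ne0$. The retained gap that receives $X_i$ then contains a ridge of the retained sample, and so a ridge of $X_1,\ldots,X_i$. Either $K_i>K_{i-1}$, or this retained gap contains a ridge $g$ of $X_1,\ldots,X_{i-1}$. In the second case, all the points that lie between $g$ and the gap receiving $X_i$ have been deleted. Write $\rho_i(g)$ for their number, and put $Y_i=\sum_g(1-c)^{\rho_i(g)}$, summed over these ridges. Then
$$\Pr\{i\notin D,\ h_{m(i)}\ne0\mid X\}\le K_i-K_{i-1}+Y_i.$$
Here $Y_i\le2/c$ and $E(Y_i\mid X_1,\ldots,X_{i-1})\le2K_{i-1}/(ci)$. By Lévy's theorem and (6), the sum over $i\le n$ of the displayed probabilities divided by $i$ is $O(\Lambda_n)$. Fatou's lemma, conditionally on $X$, gives
$$\liminf_n Q_{m(n)}/\Lambda_n<\infty\quad\text{almost surely}. \tag{8}$$

*A lower bound for the drift.* Call $i$ a *hit* if $X_i$ falls in a ridge of $X_1,\ldots,X_{i-1}$. By Lemma 4 and Lévy's theorem, the sum of $1/i$ over hits $i\le n$ is asymptotic to $\Lambda_n$.

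At a hit, the pivot separates $X_i$ from exactly one end point of the ridge. The ridge and its two neighbours have four end points in all. Let $E_i$ be the event that the separated end point is deleted, while $X_i$ and the other three are retained. Then $\Pr(E_i\mid X)\ge c^5/\sqrt i$.

On $E_i$, the retained gap consists of the ridge and one neighbour. It has the pivot of the ridge, has a deeper neighbour, and contains exactly one earlier deleted point. The two possible values of $X_i$ in this gap lie on opposite sides of the deleted point, and hence are separated by the pivot. Thus $\gamma_{m(i)}=1/6$, and
$$\sum_{l\le m(n)}\frac{\gamma_l}{\sqrt l}\ge\frac{\Gamma_n}6,\qquad\text{where}\quad\Gamma_n=\sum_{{\rm hits}\ i\le n}\frac{1_{E_i}}{\sqrt i}.$$
The mean $\mu_n=E(\Gamma_n\mid X)$ is at least $\{c^5+o(1)\}\Lambda_n$.

For the variance, let $b_k$ be the sum of $j^{-1/2}$ over those $j>k$ for which $X_j$ falls in one of the two gaps on either side of $X_k$. Each such event has conditional probability at most $4/j$, so
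$$E\exp(\sqrt k\,b_k)\le\exp\Big(8\sqrt k\sum_{j>k}j^{-3/2}\Big)\le e^{16}.$$
By the Borel–Cantelli lemma, $b^*=\sup_kb_k$ is almost surely finite. Given $X$, each $E_i$ depends on the deletion of five indices. If $E_j$ depends on index $k$, then either $j=k$ or $j$ is counted in $b_k$. Therefore
$${\rm var}(\Gamma_n\mid X)\le5(1+b^*)\mu_n.$$
Apply Chebyshev's inequality at the times when $\mu_n$ first exceeds successive squares, and use monotonicity between them. This gives $\Gamma_n/\mu_n\to1$ almost surely.

Along the subsequence supplied by (8), equation (7) now shows that $S_{m(n)}$ is eventually at least a positive multiple of $\Lambda_n$. Hence $X^D\in\mathcal T$ almost surely. ∎

For $p_i=c/\sqrt i$ with $0<c\le\frac12$, we have $d(n)\sim2c\sqrt n$. So the condition $d(n)=o(\sqrt n)$ in Theorem 1 cannot be relaxed to $\limsup d(n)/\sqrt n\le\epsilon$ for any $\epsilon>0$. The restriction on the permutations cannot be dropped either.

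*Theorem 3.* There are six permutations of the positive integers such that no $A$-law is invariant on Borel sets under all six.

*Proof.* For disjoint finite index sets $O,Y,Z$, consider those bounded gaps of the values indexed by $O$ that contain exactly one value $y$ indexed by $Y$ and exactly one value $z$ indexed by $Z$. With $r$ denoting the pivot, put
$$R(O;Y,Z)=\sum1\{y\ge r\}\,{\rm sign}(y-z).$$
Then $R(O;Y,Z)+R(O;Z,Y)$ counts the gaps in which the pivot separates $y$ and $z$.

Let $n_k=\lceil10^{(3/2)^k}\rceil$. Suppose that $O,Y,Z$ are consecutive intervals partitioning $[1,3n_k]$. Under a pure strategy, condition on the values indexed by $O\cup Y$ and on the $O$-gap of each item of $Z$. The signs in $R(O;Y,Z)$ are then independent and fair. By Hoeffding's inequality, almost surely
$$|R(O;Y,Z)|\le n_k^{0.6}\quad\text{for all such partitions and all large }k. \tag{9}$$

For $k\ge2$, put $O_k=[1,3n_{k-2}]$, $C_0=(3n_{k-2},n_k]$, $C_1=(n_k,2n_k]$ and $C_2=(2n_k,3n_k]$. Call a ridge of the first $n_k$ values *favourable* if two conditions hold:

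- it and its two neighbours each contain exactly one value from $C_1$;
- these three gaps together contain exactly one value $z$ from $C_2$, and when the ridge is split at its $C_1$-value $w$, the part containing the pivot also contains $z$.

Given the first $n_k$ values, each ridge is favourable with a probability that depends only on $k$ and tends to $(1/4)^3(2/3)^5(2/9)$. Let $F_k\le K_{n_k}$ be the number of favourable ridges. By concavity, the conditional mean of $\min(1,F_k/n_{k-1})$ is at least a constant times $\min(1,K_{n_k}/n_{k-1})$. Lemma 4 implies that $\sum K_{n_k}/n_{k-1}=\infty$. Since $3n_k\le n_{k+1}$, Lévy's theorem gives
$$\sum_kF_k/n_{k-1}=\infty. \tag{10}$$
By Lemma 3, distinctness, (9) and (10) hold with probability 1 under every $A$-law.

The six permutations are these. Choose a parity and one of the arrangements $C_0C_2C_1$, $C_1C_0C_2$ and $C_1C_2C_0$. Apply that arrangement for every $k$ of that parity. If an $A$-law were invariant under all six, some sequence of distinct values would satisfy (9) and (10), with (9) also holding for its six rearrangements.

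Take a favourable ridge of this sequence. If its pivot separates $w$ and $z$, it is counted by
$$R(O_k\cup C_0;C_1,C_2)+R(O_k\cup C_0;C_2,C_1).$$
Otherwise the pivot separates $z$ from the end point $y$ of the ridge that is on the same side of $w$. Unless $y$ is indexed by $O_k$, a gap with the same pivot is then counted by
$$R(O_k\cup C_1;C_0,C_2)+R(O_k\cup C_1;C_2,C_0).$$
Different ridges have different pivots and end points. Hence $F_k\le3n_{k-2}+4n_k^{0.6}=O(n_{k-1}^{0.9})$ for large $k$, contradicting (10). ∎

## 4. SAMPLING, MIXTURES AND CONCLUSIONS

The nested splitting process already fails part (b) of Theorem 1 for four observations. After seeing three values $a<b<d$, consider the bet that pays $t=(b-a)/(d-a)$ if the fourth lies in $(a,b)$, pays $-t$ if it lies in $(b,d)$, and otherwise pays nothing. When the three values are the first three generated, its expectation is 0 by $A_3$. When they are drawn at random from the first four, its expectation is
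$$\frac14\,E\,\frac{X_{(3)}-X_{(2)}}{X_{(4)}-X_{(1)}}.$$
With probability $1/6$, one of $X_3,X_4$ splits from $X_1$ and the other from $X_2$, and the ratio is then adherent to 1. The expectation is thus at least $1/24$. Symmetry of the distribution functions is not enough to identify a random sample with the first values generated. For the law of Theorem 1 the identification is valid in every population of fixed finite size.

For the infinite population, Theorem 2 rules out the usual interpretation in terms of an unknown distribution.

*Corollary.* No $A$-law satisfies $P(B)=\int F^\infty(B)\,\Pi(dF)$ for all Borel $B$, where $F$ ranges over countably additive distributions on the line, even if $\Pi$ is only finitely additive.

*Proof.* Each $F^\infty$ is invariant under deletion independent of the data. Such a law would therefore have $P^D=P$, contrary to Theorem 2. ∎

The law of Theorem 1 depends on an ultrafilter and is meant to show what is possible rather than for use with data. Its countably additive approximants obey $A_n$ exactly and achieve any finite collection of its symmetries to any prescribed accuracy. Theorem 2 shows that the rate is sharp by means of random deletions. We have not determined which individual non-random sets, with $d(n)$ of order $\sqrt n$ or larger, can be deleted without changing some $A$-law.
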